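# LINK-FREE NONLINEAR INVERSE REGRESSION FOR FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

We establish an exact inverse regression principle for nonlinear sufficient predictors of a random function. Suppose that the predictor is Gaussian, and that the response, which may also be a function, depends on it through finitely many polynomial functionals. We show that the exterior product of their differentials solves linear moment equations that do not involve the link. These equations lead to two kernel eigenvalue problems, one for the number of sufficient predictors and one for the predictors themselves. When the functionals generate the central σ-field, nothing is required of the link: there is no completeness, finite rank, smoothness or coverage condition. The number of predictors is estimated consistently, and the predictors are estimated at the rate that is minimax when the link is known. For vector-valued predictors this rate is $n^{-1/2}$. The results extend to a class of non-Gaussian predictors.

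*Key words and phrases.* Central σ-field, differential form, dimension determination, minimax rate, reproducing kernel Hilbert space, Sliced Inverse Regression, Wiener chaos.

## 1. Introduction.

A response often depends on a random curve through a few summaries, such as a weighted average, an energy or an interaction between two periods of time. Usually neither the summaries, nor their number, nor the way they act on the response is known. Sufficient dimension reduction (SDR) aims to find the summaries without modeling that action, which we call the link.

Linear SDR starts from the relation

$$Y\perp\!\!\!\perp X\mid \langle b_1,X\rangle,\dots,\langle b_d,X\rangle. \tag{1}$$

For Gaussian $X$, Sliced Inverse Regression [SIR; Li (1991)] and the Sliced Average Variance Estimator [SAVE; Cook and Weisberg (1991)] rest on moment identities that hold for every link. This is why they require only an eigendecomposition, and why SIR attains the parametric rate. Ferré and Yao (2003) carried SIR over to functional data.

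Nonlinear SDR replaces (1) by

$$Y\perp\!\!\!\perp X\mid f_1(X),\dots,f_m(X). \tag{2}$$

Lee, Li and Chiaromonte (2013) formulated its general theory. Li and Song (2017) developed it for random functions by means of two nested Hilbert spaces, and obtained a rate of at best $n^{-1/4}$, in the kernel norm, for Generalized Sliced Inverse Regression (GSIR). Choi, Tang and Li (2026) improved this to nearly $n^{-1/3}$.

GSIR, however, estimates the functions $E[\psi(Y)|X]$, in which the link is composed with the predictors. The rates require these functions to lie in the kernel space and to span a finite-dimensional subspace of it. The latter fails even when $Y$ is a linear functional of $X$ plus a normal error. Thus the main feature of SIR, its freedom from the link, is absent from the nonlinear theory.

Other approaches do not restore it. Kernel SIR [Wu (2008), Yeh, Huang and Lee (2009)] imposes a linearity condition in the feature space, which normality of $X$ does not imply. Chen et al. (2024) obtain nonparametric rates for neural networks under smoothness conditions. Nichani, Damian and Lee (2023), Fu et al. (2024) and Tabanelli et al. (2026) recover polynomial features of a high-dimensional vector by exploiting their approximate normality. For instance, Fu et al. (2024) assume balanced quadratic features and a well-conditioned polynomial link, and one term of their error bound vanishes only as the dimension of $X$ grows.

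The closest work geometrically is that of Bigoni et al. (2022) and Nouy and Pasco (2025), who align the gradients of the features with the gradient of a smooth target. For one feature, the latter paper reduces the alignment to an eigenvalue problem. Both papers require the gradient of the target to be observed. In our problem it is not observed and need not exist.

In this paper we give a link-free inverse regression theory for (2), for polynomial $f_j$ of degree at most $k$. Its simplest instance is the following. If $\xi_1,\xi_2,\dots$ are the standardized scores of a Gaussian $X$, and there is one sufficient predictor $f$, then

$$E\{\xi_i\,\partial_jf(X)-\xi_j\,\partial_if(X)\mid Y\}=0, \tag{3}$$

where $\partial_i=\partial/\partial\xi_i$. Equation (3) is exact, and it is linear in $f$. With several predictors, linearity is retained by taking the exterior product of their differentials as the unknown.

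The main work is to prove that such equations determine the predictors, and that equations of a finite degree already do so with a spectral gap, although $X$ is infinite-dimensional. We then construct an estimator that uses neither the link, nor the number of predictors, nor the mean or covariance of $X$. If the eigenvalues of $X$ decay as $i^{-s}$ and the predictors have smoothness $\beta\in(1/s,1]$, its $L_2$ error is of order

$$R_n^*=\{n^{-1}(\log n)^{k-1}\}^{s\beta/(2s\beta+2)}. \tag{4}$$

This rate cannot be improved, even in the logarithm, by an estimator that knows the link.

Sections 2 and 3 introduce the model and the spaces in which we work. Section 4 contains the population theory, Section 5 the estimator and Section 6 its asymptotic properties. Section 7 concludes, and all proofs are in the Appendix.

## 2. Polynomial sufficient predictors.

Let $X$ and $Y$ be random elements of separable Hilbert spaces $\mathcal H_X$ and $\mathcal H_Y$, either of which may be finite-dimensional. Suppose $X$ has mean $\mu$ and an injective trace-class covariance operator $C$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $v_i$. Put $\gamma=N(\mu,C)$ and $\xi_i(x)=\langle x-\mu,v_i\rangle/\sqrt{\lambda_i}$.

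For a multi-index $\alpha$, let $H_\alpha$ be the normalized Hermite polynomial in the $\xi_i$, and let $\lambda^\alpha=\prod_i\lambda_i^{\alpha_i}$. Let $\mathcal P_\ell$ be the closed span in $L_2(\gamma)$ of $\{H_\alpha:|\alpha|\le\ell\}$. We call its members polynomials of degree at most $\ell$. They may involve infinitely many scores, as $\langle X,X\rangle$ does. The adjoint of $\partial_i$ in $L_2(\gamma)$ is $\partial_i^*=\xi_i-\partial_i$.

**ASSUMPTION 1.** The kernel $\kappa_Y$ on $\mathcal H_Y$ is bounded and continuous, and $Q\mapsto\int\kappa_Y(\cdot,y)\,Q(dy)$ is injective on finite measures.

An example is $1+\exp(-\|y-y'\|^2)$ [Ziegel, Ginsbourger and Dümbgen (2024)]. Let $\mathfrak M_Y$ be the reproducing kernel Hilbert space (RKHS) of $\kappa_Y$.

**ASSUMPTION 2.** Relation (2) holds for a nonconstant $f=(f_1,\dots,f_m)$ with components in $\mathcal P_k$. Moreover, $P_X$ has a density $w$ with respect to $\gamma$ that is a function of $f$ and belongs to $L_p(\gamma)$ for some $p\in(1,2]$.

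The second sentence plays the part of the linearity condition. It holds with $w=1$ whenever $X$ is Gaussian. The bound $k$ is taken as known, but $m$ is not. Under Assumption 2,

$$h(x):=w(x)\,E[\kappa_Y(\cdot,Y)|X=x]=g(f(x)) \tag{5}$$

for a Borel map $g:\mathbb R^m\to\mathfrak M_Y$, which encodes the link.

We must exclude redundant components of $f$. A *polynomial vector field* is a finite sum $u=\sum_{i\le N}u_i\partial_i$ with polynomial coefficients. We write $uh=0$ if $E_\gamma[h\sum_i\partial_i^*(qu_i)]=0$ for every polynomial $q$. This requires no differentiability of $h$.

**ASSUMPTION 3.** Every polynomial vector field with $uh=0$ satisfies $uf_1=\cdots=uf_m=0$.

Recall that the central σ-field $\mathcal G_{Y|X}$ is the smallest sub σ-field of $\sigma(X)$ given which $X$ and $Y$ are independent. Up to null sets, it is generated by the conditional distribution of $Y$ given $X$. The next result shows that Assumption 3 is automatic in the usual formulation of nonlinear SDR.

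**PROPOSITION 1.** *Under Assumptions 1 and 2, each of the following implies Assumption 3:*

1. *$f(X)$ generates $\mathcal G_{Y|X}$;*
2. *$g$ is countable-to-one on a Borel set $S$ with $P\{f(X)\in S\}>0$;*
3. *$w>0$, and there is a $C^1$ function $F$ such that $F(f(X))$ is $\mathcal G_{Y|X}$-measurable and the $m$ partial derivatives of $F$, evaluated at $f$, are linearly independent over the polynomials.*

**EXAMPLE 1.** Example 1 of Li and Song (2017) is $Y=e^{\langle b_1,X\rangle}+\langle b_2,X^2\rangle+\text{error}$, with Gaussian $X$. Part 3 applies with $F(t_1,t_2)=e^{t_1}+t_2$, because the exponential is not a rational function. For the same reason it applies to their Models I-2, II-2 and III-2 with Gaussian predictors. Part 2 covers their other simulation models with Gaussian predictors, including the heteroscedastic ones.

**EXAMPLE 2.** Suppose $w=e^W$ with $W\in\mathcal P_k$, and $\mathcal G_{Y|X}$ is generated by finitely many members of $\mathcal P_k$. Append $W$ to them. The resulting vector is a function of $h$, so Assumptions 2 and 3 hold. Non-normality of this kind costs at most one additional predictor.

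Some such assumption is needed. If $Y=1\{f(X)>0\}$, then $f(1+q^2)$ is just as sufficient as $f$, for every polynomial $q$.

A nonzero polynomial vanishes only on a $\gamma$-null set. Hence the gradients $\nabla f_j=(\partial_if_j)_{i\ge1}$ have an almost surely constant rank $d\ge1$. We label the predictors so that the first $d$ gradients are linearly independent.

**DEFINITION 1.** We call $d$ the *structural dimension*. The *algebraic central class* is

$$\mathfrak A=\{q\in\mathcal P_k:\ \nabla q\in\operatorname{span}(\nabla f_1,\dots,\nabla f_d)\ \ \gamma\text{-a.s.}\},$$

with functions that differ by a constant identified.

The class contains every $f_j$, so it is sufficient. Polynomials have almost surely dependent gradients if and only if they satisfy a nontrivial algebraic relation [Nourdin, Nualart and Poly (2013)]. Thus $\mathfrak A$ contains only algebraic functions of $f_1,\dots,f_d$. For example, if $f=\xi_1^2$ and $k=2$, then $d=1$ and $\mathfrak A=\operatorname{span}(\xi_1,\xi_1^2)$. Our targets are $d$ and $\mathfrak A$.

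## 3. Nested Hilbert spaces of forms.

For $I=\{i_1<\cdots<i_r\}$, write $\mathrm d\xi_I=\mathrm d\xi_{i_1}\wedge\cdots\wedge\mathrm d\xi_{i_r}$, where $\wedge$ is the alternating product. Let $\mathcal P^r_\ell$ be the Hilbert space with orthonormal basis $\{H_\alpha\,\mathrm d\xi_I:|\alpha|\le\ell,\ |I|=r\}$. Its members

$$\eta=\sum_I\eta_I\,\mathrm d\xi_I=\sum_{\alpha,I}\eta_{\alpha I}H_\alpha\,\mathrm d\xi_I$$

are the polynomial forms of *order* $r$ and *degree* at most $\ell$. We write $\eta\cdot\eta'=\sum_I\eta_I\eta'_I$ and $\langle\eta,\eta'\rangle=E_\gamma(\eta\cdot\eta')$. The unadorned norm of a form refers to this inner product.

Let $\iota_i$ be the adjoint of $\eta\mapsto\mathrm d\xi_i\wedge\eta$. The exterior derivative and its adjoint are

$$\mathrm d=\sum_i\mathrm d\xi_i\wedge\partial_i,\qquad \delta=\sum_i\partial_i^*\iota_i.$$

As can be checked on the basis [see also Shigekawa (1986)],

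$$\mathrm d\iota_i+\iota_i\mathrm d=\partial_i,\qquad(\mathrm d\delta+\delta\mathrm d)H_\alpha\mathrm d\xi_I=(|\alpha|+|I|)H_\alpha\mathrm d\xi_I. \tag{6}$$

So $\mathrm d$ and $\delta$ have norm at most $(\ell+r)^{1/2}$ on $\mathcal P_\ell^r$. A form is *closed* if $\mathrm d\eta=0$. Let $\mathcal Z^r$ be the space of closed forms in $\mathcal P^r_{r(k-1)}$. By (6), $\mathcal Z^1=\mathrm d\mathcal P_k$. The form

$$\Omega=\mathrm df_1\wedge\cdots\wedge\mathrm df_d$$

belongs to $\mathcal Z^d$. Its coefficients are the $d\times d$ Jacobian minors of the predictors, and $\mathfrak A=\{q\in\mathcal P_k:\mathrm dq\wedge\Omega=0\}$.

For estimation we need spaces that do not involve $\mu$ or $C$. Regard a form as a function $\eta(x;z_1,\dots,z_r)$ on $\mathcal H_X^{r+1}$, by setting

$$\mathrm d\xi_I(z_1,\dots,z_r)=\det\{\langle z_j,v_i\rangle/\sqrt{\lambda_i}\}_{i\in I,\,j\le r}.$$

Let $\mathfrak M^r_\ell$ be the RKHS, with norm $\|\cdot\|_{\mathfrak M}$, of the kernel

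$$(1+\langle x,x'\rangle)^\ell\det\{\langle z_i,z'_j\rangle\}_{i,j\le r}. \tag{7}$$

This kernel is nested in the sense of Li and Song (2017), since it is built from the inner product of $\mathcal H_X$. Lemma 2 in the Appendix shows that $\mathfrak M^r_\ell\subseteq\mathcal P^r_\ell$. We put $\mathfrak Z^r=\mathcal Z^r\cap\mathfrak M^r_{r(k-1)}$.

Finally, with $1_I$ the indicator of $I$, define

$$\|\eta\|_{(\beta)}^2=\sum_{\alpha,I}\eta_{\alpha I}^2\,(\lambda_1/\lambda)^{\beta(\alpha+1_I)}.$$

**ASSUMPTION 4.** For some $\beta\in(0,1]$, $\|f_j\|_{(\beta)}<\infty$ for all $j$.

This restricts the predictors and not the link. The value $\beta=1$ means that $f_j$ lies in the RKHS of $(1+\langle x,x'\rangle)^k$, which is automatic in finite dimension. Every continuous quadratic functional satisfies the assumption with $\beta=1/2$.

## 4. Functional exterior inverse regression.

The next theorem is the basis of our method, which we call functional exterior inverse regression, or f-EIR. Like the score-function version of SIR in Babichev and Bach (2018), it comes from integration by parts.

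**THEOREM 1.** *Under Assumptions 1 and 2, for every polynomial form $\omega$ of order $d+1$ and every $\psi\in\mathfrak M_Y$,*

$$E\{\psi(Y)\ \Omega(X)\cdot\delta\omega(X)\}=0. \tag{8}$$

When $d=1$, the choice $\omega=\mathrm d\xi_i\wedge\mathrm d\xi_j$ gives (3). If moreover $f=\sum b_i\xi_i$, it says that $E(\xi|Y)$ is proportional to $b$, which is the identity behind SIR. The choice $\omega=\xi_l\,\mathrm d\xi_i\wedge\mathrm d\xi_j$ says the same of the columns of $E(\xi\xi^{\mathsf T}|Y)-I$, which underlies SAVE.

Define the inverse moment operator $T_L:\mathcal Z^r\to\mathcal P_L^{r+1}\otimes\mathfrak M_Y$ by

$$\langle T_L\eta,\omega\otimes\psi\rangle=E\{\psi(Y)\ \eta(X)\cdot\delta\omega(X)\}. \tag{9}$$

Let $\mathcal N_r=\{\eta\in\mathcal Z^r:T_L\eta=0\text{ for all }L\}$. Theorem 1 says that $\Omega\in\mathcal N_d$. The next theorem shows that the equations identify both targets.

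**THEOREM 2.** *Under Assumptions 1 through 3:*

1. *$\mathcal N_r=\{0\}$ for $1\le r<d$, and $1\le\dim\mathcal N_d<\infty$;*
2. *$\mathfrak A$ is finite-dimensional, and $\mathfrak A=\{q\in\mathcal P_k:\mathrm dq\wedge\nu=0\}$ for every nonzero $\nu\in\mathcal N_d$;*
3. *any vector of polynomials, of any degree, that satisfies Assumption 2 has rank at least $d$, and every member of $\mathfrak A$ is an algebraic function of it.*

In infinite dimension, identification alone gives no convergence rate, since an injective operator need not be bounded below. The next theorem rules this out. It also shows that all solutions inherit the smoothness of $f$, however rough the link may be. Let $\mathcal V=\{\mathrm dq:q\in\mathfrak A\}$.

**THEOREM 3.** *Under Assumptions 1 through 3, there are $L_0<\infty$ and $c>0$ such that*

$$\|T_{L_0}\eta\|\ge c\operatorname{dist}(\eta,\mathcal N_r),\qquad\eta\in\mathcal Z^r,\ 1\le r\le d, \tag{10}$$

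$$\|\phi\wedge\nu\|\ge c\,\|\nu\|\operatorname{dist}(\phi,\mathcal V),\qquad\phi\in\mathcal Z^1,\ \nu\in\mathcal N_d. \tag{11}$$

*If Assumption 4 also holds, then $\|\cdot\|_{(\beta)}$ is finite on $\mathcal N_d$ and on $\mathcal V$.*

The degree $L_0$ depends on the link, but the estimator will not need to know it.

## 5. Estimation.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be an i.i.d. sample of fully observed functions, divided into two halves.

**5.1. *Unbiased inverse moments.*** The operator $\delta$ and the product in (9) involve $\mu$ and $C$. We avoid estimating these by combining several subjects. For a given order $r$, cut each half into $n_r=\lfloor n/(4r+8)\rfloor$ blocks of $2r+4$ subjects. A block supplies one pair $(X,Y)$, a second curve $X'$, and $Z_0,\dots,Z_r$, each the difference of two further curves divided by $\sqrt2$.

For a form $\eta$ of order $j\le r+1$ and a form $\omega$ of order $r+1$, put

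$$\begin{aligned}a(\eta)&=\eta(X;Z_{r-j+1},\dots,Z_r),\\ b(\omega)&=\omega(X;X-X',Z_1,\dots,Z_r)-\frac{\partial}{\partial t}\,\omega(X+tZ_0;Z_0,Z_1,\dots,Z_r)\Big|_{t=0}.\end{aligned}$$

If $\omega$ is $\mathfrak M_Y$-valued, so are $a(\omega)$ and $b(\omega)$. Their squares then denote squared norms, and $b(\omega)(Y)$ is the value of $b(\omega)$ at $Y$.

**PROPOSITION 2.** *Under Assumptions 1 and 2, for $\eta\in\mathfrak Z^r$ and $\omega\in\mathfrak M_L^{r+1}\otimes\mathfrak M_Y$,*

$$E\{a(\eta)\,b(\omega)(Y)\}=r!\,\langle T_L\eta,\omega\rangle.$$

**5.2. *Dimension determination.*** Let $E_n$ denote the average over the blocks of the first half. Let $\varepsilon=\varepsilon_n>0$ be a Tychonoff constant, and put $L_n=\lceil\log\log n\rceil$. Define $\|\eta\|_n^2=E_na(\eta)^2+\varepsilon\|\eta\|^2_{\mathfrak M}$ and

$$\hat Q_r(\eta)=\sum_{L=0}^{L_n}e^{-L^2}\sup_\omega\big[E_n\{a(\eta)\,b(\omega)(Y)\}\big]^2+\varepsilon\|\eta\|^2_{\mathfrak M}, \tag{12}$$

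where the supremum is over $\omega\in\mathfrak M_L^{r+1}\otimes\mathfrak M_Y$ with $\|\omega\|_n\le1$. The first eigenvalue problem is

$$\text{minimize }\hat Q_r(\eta)\qquad\text{subject to }\eta\in\mathfrak Z^r,\ \|\eta\|_n=1.$$

Let $\hat d$ be the smallest $r\ge1$ for which the minimum is at most $1/\log n$, with $\hat d=1$ if there is none. Let $\hat\eta$ be a corresponding minimizer.

**5.3. *Estimation of the predictors.*** Now take $r=\hat d$, and compute $E_n$ and $\|\cdot\|_n$ from the second half. The second eigenvalue problem is that of

$$\hat Q'(\phi)=E_na(\phi\wedge\hat\eta)^2+\varepsilon\|\phi\|^2_{\mathfrak M},\qquad\phi\in\mathfrak Z^1, \tag{13}$$

relative to $\|\phi\|_n^2$. Retain the eigenvectors with eigenvalues at most $1/\log n$. The f-EIR estimator $\hat{\mathfrak A}$ is the span of their primitives $x\mapsto\int_0^1\phi(tx;x)\,dt$.

**5.4. *Coordinate representation.*** Both criteria differ from $\|\cdot\|_n^2$ by a quadratic form of finite rank, so their eigenvalues below 1 come from matrices of order $O(n)$.

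For (12), let $G$ be the Gram matrix of the $n_r$ functionals $a$ on $\mathfrak Z^r$. Let $G_L^{aa},G_L^{ab},G_L^{ba},G_L^{bb}$ be the Gram matrices of the functionals $a$ and $b$ on $\mathfrak M_L^{r+1}$, and let $K_Y$ be that of the responses. If $[\eta]$ is the coordinate of $\eta$ with respect to the representers of $a$, Woodbury's formula gives

$$\hat Q_r(\eta)=[\eta]^{\mathsf T}\{n_r^{-2}G(K_Y\odot W)G+\varepsilon G\}[\eta],\qquad\|\eta\|_n^2=[\eta]^{\mathsf T}(n_r^{-1}G^2+\varepsilon G)[\eta],$$

where $\odot$ is the Hadamard product and

$$W=\varepsilon^{-1}\sum_{L\le L_n}e^{-L^2}\{G_L^{bb}-G_L^{ba}(G_L^{aa}+n_r\varepsilon I)^{-1}G_L^{ab}\}.$$

Problem (13) is handled likewise.

The kernel of $\mathfrak Z^r$ is obtained from (7) by projecting onto closed forms. On the part homogeneous of degree $j$ in $x$, this projection is $\mathrm d\iota_x/(j+r)$, where $\iota_x$ sets $z_1=x$. Hence the entries of $G$ and of the $G_L$ are explicit polynomials in the inner products of the observed curves.

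## 6. Asymptotic analysis.

Let $P_{\mathfrak A}$ and $P_{\hat{\mathfrak A}}$ be the projections onto $\mathfrak A$ and $\hat{\mathfrak A}$ in $L_2(P_X)$ modulo constants.

**6.1. *Consistency and convergence rate.*** Put

$$\mathcal D_k(\varepsilon)=\sum_{|\alpha|\le k}\frac{\lambda^\alpha}{\lambda^\alpha+\varepsilon}.$$

Up to constants, this is the effective dimension [Caponnetto and De Vito (2007)] of polynomial regression of degree $k$ on $X$.

**THEOREM 4.** *Suppose Assumptions 1 through 4 hold, $\sum_i\lambda_i^\theta<\infty$ for some $\theta\in(0,1]$, and $\varepsilon_n+\varepsilon_n^{-\theta}n^{-1/2}=O(n^{-c})$ for some $c>0$. Then*

$$P(\hat d=d,\ \dim\hat{\mathfrak A}=\dim\mathfrak A)\to1,$$

*and $\|P_{\hat{\mathfrak A}}-P_{\mathfrak A}\|_{\mathrm{OP}}=O_P(R_n)$, where*

$$R_n=\varepsilon_n^{\beta/2}+\{\mathcal D_k(\varepsilon_n)/n\}^{1/2}+\varepsilon_n^{-3\theta/2}/n. \tag{14}$$

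The first two terms of (14) are the usual bias and standard deviation of a ridge regression in which the $f_j(X)$ are observed directly with noise. The third is of second order. The link and $d$ affect only the implied constant.

**COROLLARY 1.** *Under Assumptions 1 through 4:*

1. *the choice $\varepsilon_n=n^{-1/3}$ makes $\hat d$ and $\hat{\mathfrak A}$ consistent for every $C$ and $\beta$;*
2. *if $\lambda_i=O(i^{-s})$ and $s\beta>1$, the choice $\varepsilon_n=(R_n^*)^{2/\beta}$ gives the rate $R_n^*$ in (4);*
3. *if $\mathcal H_X$ is finite-dimensional, the choice $\varepsilon_n=1/n$ gives the rate $n^{-1/2}$.*

**6.2. *Optimality.*** To compare upper and lower bounds on the same set of distributions, fix $d,k\ge1$ and let $f_j^0=\xi_{2j-1}+\xi_{2j}^k$. Consider the models $Y=f(X)+e$, where $e\sim N(0,I_d)$ is independent of $X$ and $f$ ranges over

$$\mathcal F_n=\{(f_1,\dots,f_d):\ f_j\in\mathcal P_k,\ \|f_j-f_j^0\|_{(\beta)}\le1,\ \|f_j-f_j^0\|\le R_n^*\}.$$

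**THEOREM 5.** *Suppose Assumption 1 holds, $X$ is Gaussian, $\lambda_i\asymp i^{-s}$ and $1/s<\beta\le1$. The rate in part 2 of Corollary 1 holds uniformly over $\mathcal F_n$. Moreover, for some $c>0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde P}\ \sup_{f\in\mathcal F_n}P_f\big(\|\tilde P-P_{\mathfrak A}\|_{\mathrm{OP}}\ge cR_n^*\big)>0,$$

*where the infimum is over all estimators, including those that know $d$, the link and $P_X$.*

## 7. Conclusions.

Inverse regression remains link-free when the sufficient predictors are polynomial, provided that the unknown is taken to be the exterior product of their differentials. The predictors are then found in a null space, whereas GSIR seeks them in a range. This is what removes the completeness, rank and smoothness conditions on the link, and it yields the structural dimension along with the optimal rate.

In exchange, we restrict the distribution of $X$, which GSIR leaves free, and we need a bound on the degree of the predictors. The constants depend on the link through Theorem 3, and no uniformity over all links is claimed. The optimal $\varepsilon_n$ depends on $s$ and $\beta$. Data-driven tuning, discretely observed curves and finite-sample performance are not studied here.

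## APPENDIX: PROOFS

Throughout, $K$ and $c$ are positive constants that do not depend on $n$ or $\varepsilon$.

**A.1. *Preliminaries.*** We use two standard inequalities for a nonzero polynomial $q$ of degree at most $\ell$ in Gaussian variables, with $\ell\ge1$:

$$\|q\|_{L_j}\le(j-1)^{\ell/2}\|q\|_{L_2}\quad(j\ge2),\qquad P(|q|\le t\|q\|_{L_2})\le K\ell\,t^{1/\ell}. \tag{A.1}$$

The first is hypercontractivity [Janson (1997), Chapter 5]. It extends to Hilbert-valued $q$ by Minkowski's inequality. The second, in which $K$ is universal, is due to Carbery and Wright (2001).

A *weight* is a sequence $\rho$ with all $\rho_i\ge1$. For forms with values in a separable Hilbert space, put

$$\|\eta\|_\rho^2=\sum_{\alpha,I}\rho^{2(\alpha+1_I)}|\eta_{\alpha I}|^2.$$

Since $\mathrm d$ preserves the multi-index $\alpha+1_I$, its norm bound in Section 3 holds in every $\|\cdot\|_\rho$.

If $\eta$ is real-valued, then

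$$\|\Theta\wedge\eta\|_\rho\le K\|\Theta\|_\rho\|\eta\|_\rho, \tag{A.2}$$

where $K$ depends only on the orders and degrees. Indeed, $H_\alpha H_{\alpha'}$ is a nonnegative combination of $H_{\alpha''}$ with $\alpha''\le\alpha+\alpha'$. So for real polynomials, $\|qq'\|_\rho\le\|\tilde q\tilde q'\|$, where $\tilde q=\sum\rho^\alpha|q_\alpha|H_\alpha$. By (A.1), this is at most $K\|q\|_\rho\|q'\|_\rho$. Each coefficient of an exterior product is a signed sum of a bounded number of such products, and summing over coefficients gives (A.2).

Let $\Pi_L$ retain the terms with $|\alpha|\le L$. Let $\Gamma_N$ retain those that involve only indices $i\le N$. For $\eta$ of order $r$ and degree at most $\ell$,

$$\|(I-\Gamma_N)\eta\|_\rho^2\le\sum_{i>N}\rho_i^2\big(\|\partial_i\eta\|_\rho^2+\|\iota_i\eta\|_\rho^2\big)\le(\ell+r)\|(I-\Gamma_N)\eta\|_\rho^2. \tag{A.3}$$

This holds because the middle sum counts the term $(\alpha,I)$ exactly $\sum_{i>N}(\alpha+1_I)_i$ times.

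Since $h\in L_p(\gamma;\mathfrak M_Y)$, (A.1) and duality show that each $\Pi_Mh$ is square integrable. We may therefore regard $\mathrm dh$ as a formal Hermite series, with $\Pi_M\mathrm dh=\mathrm d\Pi_{M+1}h$.

For any such series $\Theta$ and any $\eta$ of degree at most $\ell$, the form $\Pi_L(\Pi_M\Theta\wedge\eta)$ is the same for all $M\ge L+\ell$. We denote it by $\Pi_L(\Theta\wedge\eta)$, and write $\Theta\wedge\eta=0$ if it vanishes for all $L$. For closed $\eta$ we have $\mathrm d\{(\Pi_Mh)\eta\}=\mathrm d\Pi_Mh\wedge\eta$, so (9) becomes

$$T_L\eta=\Pi_L(\mathrm dh\wedge\eta).$$

**A.2. *Proof of Proposition 1.*** Let $u=\sum_{i\le N}u_i\partial_i$ satisfy $uh=0$. Write $\xi=(\xi',\xi'')$ with $\xi'\in\mathbb R^N$. Polynomials are dense in the Gaussian Lebesgue and Sobolev spaces of every finite exponent [Bogachev (1998), Chapter 5]. So the equation defining $uh=0$ extends to $q=\varphi(\xi')\chi(\xi'')$, with $\varphi\in C_c^\infty$ and $\chi$ bounded.

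Using a countable dense family of $\varphi$, we conclude that, for almost every $\xi''$, $uh=0$ in the sense of distributions on $\mathbb R^N$. On these sections, $u_i$ and $f_j$ are ordinary polynomials. Near a point where $u\ne0$, choose smooth coordinates $(t,y)$ on a box in which $u=\partial/\partial t$. In that box, $h$ equals a function $h_0(y)$ almost everywhere.

Assume part 2, and suppose that $uf_j$ is not the zero polynomial. Then it is nonzero almost everywhere. Cover the set where it is nonzero by countably many boxes as above, in each of which $f_j$ is strictly monotone in $t$. For fixed $y$, only countably many $t$ satisfy both $f(t,y)\in S$ and $g(f(t,y))=h_0(y)$. The second condition holds almost everywhere, so Fubini's theorem gives $\gamma(f\in S)=0$. This contradicts $P_X\ll\gamma$.

By Assumption 1, $h$ is a one-to-one Borel function of the finite measure $wP_{Y|X}$. Hence every $\mathcal G_{Y|X}$-measurable variable is $P_X$-almost surely a Borel function of $h$. Under part 1 we thus have $f=\Psi(h)$, and part 2 applies with $S=\{t:\Psi(g(t))=t\}$.

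Under part 3, $F(f)$ is a function of $h$ $\gamma$-almost surely. Being $C^1$, it does not depend on $t$ in any box. Hence $\sum_j(uf_j)(\partial F/\partial t_j)(f)=0$ almost everywhere, the equality being trivial where $u=0$. Linear independence gives $uf_j=0$ for all $j$. □

**A.3. *A coercivity lemma.*** The following lemma reduces the infinite-dimensional problem to finitely many scores. Differentiating or contracting an approximate solution in a remote coordinate produces an approximate solution of lower degree or order, which is small by induction.

**LEMMA 1.** *Let $\bar\rho$ be a weight. Let $\Theta$ be a formal series of Hilbert-valued forms of a fixed order, with $\|\Pi_M\Theta\|_{\bar\rho}<\infty$ for all $M$, and put $A_L\eta=\Pi_L(\Theta\wedge\eta)$. Let $r\ge1$, and suppose that $\Theta\wedge\eta\neq0$ for every nonzero polynomial form of order less than $r$. Then for each $\ell$ there are $L,N,K$ such that, for all bounded weights $\rho\le\bar\rho$:*

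1. *$\|\eta\|_\rho\le K\|A_L\eta\|_\rho$ for $\eta\in\mathcal P_\ell^j$ and $j<r$;*
2. *$\|\eta\|_\rho\le K(\|A_L\eta\|_\rho+\|\Gamma_N\eta\|)$ for closed $\eta\in\mathcal P_\ell^r$.*

*Moreover, the closed solutions of $\Theta\wedge\eta=0$ in $\mathcal P_\ell^r$ form a finite-dimensional space $\mathcal E$, on which $\|\cdot\|_{\bar\rho}$ is finite. For all large $L$, $\|A_L\eta\|\ge c\operatorname{dist}(\eta,\mathcal E)$ for closed $\eta\in\mathcal P^r_\ell$.*

PROOF. Let $\eta$ have degree at most $\ell$, and let $\Theta_M=\Pi_M\Theta$ with $M=L+\ell+1$. The product rules give

$$A_L\partial_i\eta=\partial_iA_{L+1}\eta-\Pi_L(\partial_i\Theta_M\wedge\eta),\qquad\pm A_L\iota_i\eta=\iota_iA_L\eta-\Pi_L(\iota_i\Theta_M\wedge\eta).$$

Note that $\|A_L\eta\|_\rho$ is nondecreasing in $L$. By (A.2) and (A.3),

$$\sum_{i>N}\rho_i^2\big(\|A_L\partial_i\eta\|_\rho^2+\|A_L\iota_i\eta\|_\rho^2\big)\le K\|A_{L+1}\eta\|_\rho^2+K\|(I-\Gamma_N)\Theta_M\|_{\bar\rho}^2\,\|\eta\|_\rho^2, \tag{A.4}$$

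with $K$ free of $N$ and $\rho$. The coefficient of $\|\eta\|_\rho^2$ tends to 0 as $N\to\infty$.

We prove part 1 by induction on $j+\ell$, taking spaces with a negative index to be $\{0\}$. Choose $L$ so that part 1 holds on $\mathcal P^j_{\ell-1}$ and $\mathcal P_\ell^{j-1}$. Apply it to $\partial_i\eta$ and $\iota_i\eta$. For large $N$, (A.3) and (A.4) give

$$\|(I-\Gamma_N)\eta\|_\rho\le K\|A_{L+1}\eta\|_\rho+\tfrac12\|\eta\|_\rho.$$

Here $\|\eta\|_\rho$ is finite because $\rho$ is bounded. Also, $\Gamma_N$ has finite rank on $\mathcal P^j_\ell$, so $\|\Gamma_N\eta\|_{\bar\rho}\le K\|\Gamma_N\eta\|$. Therefore

$$\|\eta\|_\rho\le K\big(\|A_{L'}\eta\|_\rho+\|\Gamma_N\eta\|\big)\qquad\text{for all }L'>L. \tag{A.5}$$

Take $\rho=1$. By (A.5), $\Gamma_N$ is injective on $\ker A_{L'}$, so this kernel is finite-dimensional. Also by (A.5), any sequence of unit vectors with $A_{L'}\eta_n\to0$ has a convergent subsequence. Hence $A_{L'}$ is bounded below on the orthogonal complement of its kernel.

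The kernels decrease with $L'$. Being finite-dimensional, they eventually equal their intersection, which is $\{0\}$ by hypothesis. For such $L'$ we have $\|\eta\|\le K\|A_{L'}\eta\|\le K\|A_{L'}\eta\|_\rho$. Substituting this in (A.5) completes the induction.

If $\eta$ is closed of order $r$, then $\partial_i\eta=\mathrm d\iota_i\eta$ by (6). So part 1 gives

$$\|\partial_i\eta\|_\rho+\|\iota_i\eta\|_\rho\le K\|\iota_i\eta\|_\rho\le K\|A_L\iota_i\eta\|_\rho.$$

Now (A.3) and (A.4) yield (A.5) as before, which is part 2. The argument about kernels applies on the space of closed forms, where their intersection is $\mathcal E$. This gives the finite dimension and the lower bound.

Finally, for $\eta\in\mathcal E$, part 2 gives $\|\eta\|_\rho\le K\|\eta\|$. Take $\rho_i=\min(\bar\rho_i,t)$ and let $t\to\infty$. □

**A.4. *Proofs of Theorems 1 through 3.*** The left side of (8) is $E_\gamma\{g_\psi(f)\,\Omega\cdot\delta\omega\}$, where $g_\psi=\langle g,\psi\rangle$. If $g_\psi\in C_c^\infty(\mathbb R^m)$, integration by parts turns it into

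$$\sum_{j=1}^mE_\gamma\{(\partial g_\psi/\partial t_j)(f)\,(\mathrm df_j\wedge\Omega)\cdot\omega\}.$$

This is 0, because $\mathrm df_j\wedge\Omega=0$ for every $j$. Such functions are dense in $L_p(\gamma\circ f^{-1})$, and $\Omega\cdot\delta\omega$ has moments of all orders. This proves Theorem 1, which can be written $\mathrm dh\wedge\Omega=0$.

Now let $\eta$ be any polynomial form of order $r$ with $\mathrm dh\wedge\eta=0$. The coefficient of $\mathrm d\xi_I$ in this equation says that $uh=0$, for $u=\sum_{i\in I}\pm\eta_{I\setminus\{i\}}\partial_i$. By Assumption 3,

$$\mathrm df_j\wedge\eta=0,\qquad j=1,\dots,m. \tag{A.6}$$

At almost every $x$, the vectors $\mathrm df_1(x),\dots,\mathrm df_d(x)$ are linearly independent. Expand $\eta(x)$ using an orthonormal basis whose first $d$ members have the same span as these vectors. By (A.6), every nonzero term contains all $d$ of those members. Consequently:

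- if $r<d$, then $\eta=0$;
- if $r=d$, then $\eta(x)$ is a scalar multiple of $\Omega(x)$.

In the second case the multiple is almost surely nonzero unless $\eta=0$. So for nonzero $\nu\in\mathcal N_d$, the equations $\phi\wedge\nu=0$ and $\phi\wedge\Omega=0$ are equivalent. This proves parts 1 and 2 of Theorem 2, except for the finite dimensions.

Apply Lemma 1 with $\Theta=\mathrm dh$, $\bar\rho=1$ and $r=d$. It gives $\dim\mathcal N_d<\infty$ and (10).

Apply it next with $\Theta=\nu\in\mathcal N_d\setminus\{0\}$, $\bar\rho=1$ and $r=1$. The hypothesis holds because $q\nu\ne0$ for every nonzero polynomial $q$. We obtain $\dim\mathcal V<\infty$, and (11) with a constant depending on $\nu$. By (A.2), the infimum of $\|\phi\wedge\nu\|$ over unit $\phi\perp\mathcal V$ is continuous in $\nu$. Compactness of the unit sphere of $\mathcal N_d$ makes the constant uniform.

Under Assumption 4, take $\bar\rho_i=(\lambda_1/\lambda_i)^{\beta/2}$. Apply Lemma 1 with $\Theta=(\mathrm df_1,\dots,\mathrm df_d)$ and $r=d$. In view of (A.6), $\|\cdot\|_{(\beta)}$ is finite on $\mathcal N_d$, and in particular at $\Omega$. Applying the lemma with $\Theta=\Omega$ and $r=1$ gives the same for $\mathcal V$. This proves Theorem 3.

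Finally, let $\tilde f$ be another polynomial vector satisfying Assumption 2, with rank $\tilde d$ and form $\tilde\Omega$. Theorem 1 gives $\mathrm dh\wedge\tilde\Omega=0$. Hence $\tilde d\ge d$, and $\mathrm df_j\wedge\tilde\Omega=0$ by (A.6). So $\mathrm dq\wedge\tilde\Omega=0$ for all $q\in\mathfrak A$. Part 3 of Theorem 2 follows from the result quoted after Definition 1. □

**A.5. *Moment and perturbation bounds.*** From here on, $K_L$ denotes a constant bounded by $\exp\{K(L+2)\log(L+2)\}$. Finite products of such constants are of the same kind, and

$$\sum_Le^{-L^2}K_L<\infty,\qquad\sum_{L\le L_n}K_L=n^{o(1)}. \tag{A.7}$$

Take $\varepsilon\le1$, and define

$$\langle\eta,\eta'\rangle_\varepsilon=E\{a(\eta)a(\eta')\}+\varepsilon\langle\eta,\eta'\rangle_{\mathfrak M}.$$

**LEMMA 2.** *For forms of a fixed order $j$ and degree at most $L$:*

1. *$\mathfrak M_L^j=\{\eta\in\mathcal P_L^j:\|\eta\|_{(1)}<\infty\}$, and $K_L^{-1}\|\eta\|_{(1)}\le\|\eta\|_{\mathfrak M}\le K_L\|\eta\|_{(1)}$;*
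2. *$Ea(\eta)^2\ge K_L^{-1}\|\eta\|^2$, $Ea(\eta)^4\le K_L\|\eta\|^4$ and $Eb(\omega)^4\le K_L\|\omega\|^4$;*
3. *if $\{e_i\}\subset\mathfrak M_L^j$ is orthonormal for $\langle\cdot,\cdot\rangle_\varepsilon$, then $\sum_i\|e_i\|^2\le K_L\mathcal D_{L+j}(\varepsilon)$, and this is at most $K_L\varepsilon^{-\theta}$ for $\theta$ as in Theorem 4.*

PROOF OF LEMMA 2 AND PROPOSITION 2. Let $x_i=\langle x,v_i\rangle$. By the multinomial and Cauchy–Binet formulas, $\sum c_{\alpha I}x^\alpha\mathrm dx_I$ has squared $\mathfrak M$-norm $\sum c_{\alpha I}^2\,\alpha!\,(L-|\alpha|)!/L!$. This is within a factor $L!$ of $\sum c_{\alpha I}^2\,\alpha!$.

In the latter norm, differentiation in a unit direction has operator norm at most $\sqrt L$. Hence

$$D=\sum_i\langle\mu,v_i\rangle\frac{\partial}{\partial x_i}+\frac12\sum_i\lambda_i\frac{\partial^2}{\partial x_i^2}$$

has norm $O(L)$, and $e^{\pm D}$ have norms $e^{O(L)}$. Part 1 follows from the identity

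$$e^{-D}x^\alpha\,\mathrm dx_I=(\alpha!\,\lambda^{\alpha+1_I})^{1/2}H_\alpha\,\mathrm d\xi_I.$$

Write $Z=(Z_1,\dots,Z_r)$. These curves are independent and centered, with covariance $C$. So for forms of order $r$,

$$E\{\eta(x;Z)\eta'(x;Z)\}=r!\,\eta(x)\cdot\eta'(x), \tag{A.8}$$

and similarly for other orders. With $z_i=\langle Z_0,v_i\rangle/\sqrt{\lambda_i}$, we have

$$b(\omega)=\delta\omega(X;Z)-\omega(X;X'-\mu,Z)-\sum_{i,l}(z_iz_l-1_{i=l})\,\partial_i\iota_l\omega(X;Z). \tag{A.9}$$

The last two terms have mean zero given $(X,Y,Z)$. Together with (A.8), this proves Proposition 2.

Suppose the curves of the block have distribution $\gamma$. Then $Ea(\eta)^2=j!\,\|\eta\|^2$. The three terms of (A.9) have second moments at most $K(L+1)\|\omega\|^2$, by (6), (A.3) and (A.8).

In general, the block has a density in $L_p$ with respect to this Gaussian law. Since $a$ and $b$ are polynomials of degree $L+O(1)$ in the block, Hölder's inequality and (A.1) give the upper bounds in part 2. They also give

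$$P\{|a(\eta)|\le t\|\eta\|\}\le K(\ell\,t^{1/\ell})^{1-1/p},\qquad\ell=L+j+1.$$

The right side is at most $1/2$ for $t=(c/\ell)^\ell$, which proves the lower bound.

By parts 1 and 2, $\|\eta\|_\varepsilon^2\ge K_L^{-1}\sum\eta_{\alpha I}^2(1+\varepsilon/\lambda^{\alpha+1_I})$. So the functional $\eta\mapsto\eta_{\alpha I}$ has squared norm at most $K_L\lambda^{\alpha+1_I}/(\lambda^{\alpha+1_I}+\varepsilon)$. Apply Bessel's inequality and sum over $(\alpha,I)$, noting that a multi-index arises as $\alpha+1_I$ in at most $2^{L+j}$ ways. This gives the first bound in part 3. The second follows from $t/(t+\varepsilon)\le(t/\varepsilon)^\theta$ and $\sum_{|\alpha|\le\ell}\lambda^{\theta\alpha}\le(1+\sum_i\lambda_i^\theta)^\ell$. □

**LEMMA 3.** *Let $Q,\hat Q,\hat S$ be nonnegative self-adjoint operators such that $\|Q\|\le K$, $\hat Q-\hat S$ has finite rank, and $\|\hat Q-Q\|+\|\hat S-I\|\le t$. Suppose $\langle\hat Qu,u\rangle\le\zeta^2\|u\|^2$ on a subspace $U$ of dimension $j$, and $\langle Qx,x\rangle\ge c\|x\|^2$ on a subspace of codimension at most $j$. If $t$ and $\zeta$ are small enough, then:*

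1. *the problem $\hat Qx=\sigma\hat Sx$ has $j$ eigenvalues in $[0,2\zeta^2]$, and all others are at least $c/2$;*
2. *every $x$ with $\|x\|\le2$ in the span of the first $j$ eigenvectors can be written $x=u+e$, where $u\in U$, $e\perp U$ and*

$$\|e\|=O(\zeta),\qquad e=-J\hat Qu+O\{(t+\zeta)\zeta\}.$$

*Here $J$ depends only on $Q$ and $U$, and $\|J\|\le2/c$. The implied constants depend only on $K$ and $c$.*

PROOF. Part 1 is the min–max principle.

Let $e\perp U$ be a unit vector. The span of $U$ and $e$ contains a unit vector $y$ with $\langle Qy,y\rangle\ge c$. Hence $\sqrt c\le\|Q^{1/2}e\|+(\zeta^2+t)^{1/2}$. So the compression of $Q$ to $U^\perp$ is at least $c/2$. Let $J$ be its inverse, extended by 0 on $U$.

For $x=u+e$ as in part 2, we have $\|\hat Qx\|=O(\zeta^2)$ and $\|\hat Qu\|=O(\zeta)$. Apply $J$ to the identity $Qe=\hat Qx-\hat Qu-(\hat Q-Q)e$. This gives $e=-J\hat Qu+O(\zeta^2+t\|e\|)$, from which both claims follow. □

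**A.6. *Proof of Theorem 4.*** Adjoints and norms of the operators introduced below refer to $\langle\cdot,\cdot\rangle_\varepsilon$. Put

$$t_n=\varepsilon^{-\theta}n^{-1/2},\qquad\zeta_n=\varepsilon^{\beta/2}+(\varepsilon^{-\theta}/n)^{1/2}.$$

Both are $O(n^{-c})$ for some $c>0$, and $(t_n+\zeta_n)\zeta_n=O(R_n)$.

*Step 1: concentration.* Fix $r\le d$. Let $\hat S$ and $\hat S_L$ represent $\|\cdot\|_n^2$ on $\mathfrak Z^r$ and $\mathfrak M_L^{r+1}$, and let $\Lambda$ represent $\varepsilon\|\cdot\|^2_{\mathfrak M}$ on $\mathfrak Z^r$. Define $\hat B_L$ by

$$\langle\hat B_L\eta,\omega\rangle_\varepsilon=E_n\{a(\eta)b(\omega)(Y)\},$$

and put $B_L=E\hat B_L$. Criterion (12) and its population version are represented by

$$\hat Q=\sum_{L\le L_n}e^{-L^2}\hat B_L^*(\hat S_L^{-1}\otimes I)\hat B_L+\Lambda,\qquad Q=\sum_{L\le L_n}e^{-L^2}B_L^*B_L+\Lambda.$$

By Proposition 2 and Lemma 2, and then by (9), Hölder's inequality and (A.1),

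$$\|B_L\eta\|_\varepsilon\le K_L\|T_L\eta\|\le K_L\|\eta\|. \tag{A.10}$$

In particular, $\|Q\|\le K$.

Let $\{e_i\}$ and $\{e_j'\}$ be orthonormal bases of $\mathfrak Z^r$ and $\mathfrak M_L^{r+1}$ for $\langle\cdot,\cdot\rangle_\varepsilon$. The blocks are independent, so Lemma 2 gives

$$E\|\hat B_L-B_L\|_{\mathrm{HS}}^2\le n_r^{-1}\sum_{i,j}E\{\kappa_Y(Y,Y)\,a(e_i)^2b(e_j')^2\}\le K_Lt_n^2.$$

The same calculation bounds $E\|\hat S_L-I\|_{\mathrm{HS}}^2$ and $E\|\hat S-I\|_{\mathrm{HS}}^2$ by $K_Lt_n^2$. By (A.7), with probability tending to 1 all these errors are at most $1/2$, simultaneously for $L\le L_n$. Expanding $\hat Q-Q$ on this event and using (A.7) again, we obtain

$$\|\hat Q-Q\|+\|\hat S-I\|=O_P(t_n). \tag{A.11}$$

*Step 2: the spectral gap.* Let $n$ be so large that $L_n\ge L_0$, and let $c$ be the constant in (10). Put

$$T'\eta=\Pi_{L_0}(\Gamma_N\Pi_M\mathrm dh\wedge\eta),\qquad M=L_0+dk.$$

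By (A.2), we can fix $N$ so that $\|(T'-T_{L_0})\eta\|\le c\|\eta\|/2$. The form $\Gamma_N\Pi_M\mathrm dh$ has finitely many terms. So (A.2) and Lemma 2 give $\|T'\eta\|_\varepsilon\le K\|\eta\|_\varepsilon$.

Let $\eta\in\mathfrak Z^r$ be orthogonal to $\mathcal N_r$ in $L_2(\gamma)$. By (10) and Proposition 2,

$$\tfrac12c^2\|\eta\|^2\le\langle T_{L_0}\eta,T'\eta\rangle\le K\|B_{L_0}\eta\|_\varepsilon\|\eta\|_\varepsilon.$$

It follows that $\|\eta\|_\varepsilon^2\le K\|B_{L_0}\eta\|_\varepsilon\|\eta\|_\varepsilon+\varepsilon\|\eta\|^2_{\mathfrak M}$, and hence

$$\langle Q\eta,\eta\rangle_\varepsilon\ge c'\|\eta\|^2_\varepsilon. \tag{A.12}$$

For $r<d$ this holds on all of $\mathfrak Z^r$. Together with (A.11), it gives $P(\hat d\ge d)\to1$.

*Step 3: expansion of $\hat\eta$.* Let $r=d$. For $\nu$ in $\mathcal N_d$ or $\mathcal V$, let $\nu_\varepsilon$ retain the terms with $(\lambda_1/\lambda)^{\alpha+1_I}\le1/\varepsilon$. This truncation commutes with $\mathrm d$, so $\nu_\varepsilon$ is closed. By the last statement of Theorem 3 and finite dimensionality,

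$$\|\nu-\nu_\varepsilon\|^2+\varepsilon\|\nu_\varepsilon\|_{\mathfrak M}^2\le K\varepsilon^\beta\|\nu\|_{(\beta)}^2\le K\varepsilon^\beta\|\nu\|^2. \tag{A.13}$$

Thus, for large $n$, $\|\nu_\varepsilon\|_\varepsilon\asymp\|\nu\|$, and $U=\{\nu_\varepsilon:\nu\in\mathcal N_d\}$ has the same dimension as $\mathcal N_d$.

Let $u\in U$ be a nonrandom unit vector. By (A.10) and (A.13),

$$\|B_Lu\|_\varepsilon\le K_L\varepsilon^{\beta/2},\qquad\|\Lambda u\|_\varepsilon^2\le\langle\Lambda u,u\rangle_\varepsilon\le K\varepsilon^\beta.$$

The vector $\chi_L=(\hat B_L-B_L)u$ is centered. By Lemma 2, its covariance operator has norm at most $K_L/n$ and trace at most $K_L\varepsilon^{-\theta}/n$. Hence, by Step 1 and (A.7),

$$\langle\hat Qu,u\rangle_\varepsilon=O_P(\zeta_n^2),\qquad\hat Qu=\sum_{L\le L_n}e^{-L^2}B_L^*\chi_L+O_P(\varepsilon^{\beta/2}+t_n\zeta_n). \tag{A.14}$$

These bounds extend uniformly to the unit ball of $U$ by expansion in a basis.

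Now apply Lemma 3, using (A.11), (A.12) and (A.14). The smallest eigenvalue is $O_P(\zeta_n^2)=o_P(1/\log n)$, so $P(\hat d=d)\to1$. Moreover,

$$\hat\eta=\nu_\varepsilon+e,\qquad\|e\|_\varepsilon=O_P(\zeta_n),\qquad e=-J\hat Q\nu_\varepsilon+O_P(R_n).$$

Here $J$ is nonrandom. The form $\nu\in\mathcal N_d$ is random, and $\|\nu\|\asymp1$ with probability tending to 1.

Let $G$ be any nonrandom operator with $\|G\|\le K$ and $\|G\|_{\mathrm{HS}}^2\le K\mathcal D_k(\varepsilon)$. The bound on the norm of the covariance of $\chi_L$ gives $E\|GJB_L^*\chi_L\|_\varepsilon^2\le K_L\mathcal D_k(\varepsilon)/n$. By (A.14),

$$\|Ge\|_\varepsilon=O_P(R_n). \tag{A.15}$$

*Step 4: the predictors.* Condition on the first half of the sample, on the event that $\hat d=d$ and $\|\hat\eta\|\le K$. Let $\hat Q'$ represent (13), and let $Q'$ be its conditional mean. Since $\|\phi\wedge\hat\eta\|\le K\|\phi\|$, we have $\|Q'\|\le K$, and the calculation in Step 1 gives the analogue of (A.11).

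We have $\|\hat\eta-\nu\|=O_P(\zeta_n)$. So by (11), with probability tending to 1, $\|\phi\wedge\hat\eta\|\ge c\|\phi\|$ for all $\phi\in\mathfrak Z^1$ orthogonal to $\mathcal V$ in $L_2(\gamma)$. This gives the analogue of (A.12).

Let $U'=\{\phi_\varepsilon:\phi\in\mathcal V\}$, and fix $\phi\in\mathcal V$. Since $\phi\wedge\nu=0$, (A.2) and (A.13) give

$$\|\phi_\varepsilon\wedge\hat\eta-\phi\wedge e\|=O_P(\varepsilon^{\beta/2}). \tag{A.16}$$

By Markov's inequality, $\langle\hat Q'\phi_\varepsilon,\phi_\varepsilon\rangle_\varepsilon=O_P(\zeta_n^2)$. Lemma 3 now shows that exactly $\dim\mathcal V$ eigenvectors are retained, with probability tending to 1.

It remains to bound $\hat Q'\phi_\varepsilon$. Because $\mathfrak Z^1\subseteq\mathfrak M^1_{k-1}$, parts 2 and 3 of Lemma 2 give

$$\|(\hat Q'-Q')\phi_\varepsilon\|_\varepsilon^2=O_P\{\mathcal D_k(\varepsilon)/n\}.$$

By (A.13) and (A.16), uniformly over $\phi'\in\mathfrak Z^1$ with $\|\phi'\|_\varepsilon\le1$,

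$$\langle Q'\phi_\varepsilon,\phi'\rangle_\varepsilon=\langle G_\nu e,\phi'\rangle_\varepsilon+O_P(\varepsilon^{\beta/2}+\zeta_n^2),$$

where $G_\nu:\mathfrak Z^d\to\mathfrak Z^1$ is defined by

$$\langle G_\nu\eta,\phi'\rangle_\varepsilon=E\{a(\phi\wedge\eta)\,a(\phi'\wedge\nu)\},$$

the expectation being over one block with the forms held fixed.

By (A.2) and Lemma 2, $\|G_\nu^*\phi'\|_\varepsilon\le K\|\nu\|\|\phi'\|$. Hence $\|G_\nu\|\le K\|\nu\|$ and $\|G_\nu\|_{\mathrm{HS}}^2\le K\|\nu\|^2\mathcal D_k(\varepsilon)$. Since $G_\nu$ is linear in $\nu$, we may expand $\nu$ in a fixed basis of $\mathcal N_d$ and apply (A.15) to each term. We conclude that $\|\hat Q'\phi_\varepsilon\|_\varepsilon=O_P(R_n)$.

By part 2 of Lemma 3, every unit vector of the retained space is within $O_P(R_n)$ of $U'$. By (A.13), it is then within $O_P(R_n)$, in the norm $\|\cdot\|$, of a member of $\mathcal V$ whose norm is bounded away from 0. Finally, (6) and part 2 of Lemma 2 give

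$$\|\mathrm dq\|^2\asymp\operatorname{var}_\gamma(q)\asymp\operatorname{var}\{q(X)\},\qquad q\in\mathcal P_k.$$

So every unit vector of $\hat{\mathfrak A}$ is within $O_P(R_n)$ of $\mathfrak A$, uniformly. The two spaces have the same finite dimension, so the same bound holds for the difference of their projections. □

**A.7. *Proof of Corollary 1.*** For part 1, take $\theta=1$. For part 3, take $\beta=1$ and $\theta=1/4$, and note that $\mathcal D_k$ is bounded.

For part 2, the number of $j$-tuples of positive integers with product at most $T$ is of order $T(\log T)^{j-1}$. Summing over dyadic ranges of the product, and using $s>1$, gives

$$\mathcal D_k(\varepsilon)\le K\varepsilon^{-1/s}\{\log(1/\varepsilon)\}^{k-1}$$

for small $\varepsilon$. So the first two terms of (14) are $O(R_n^*)$. Take $\theta$ slightly larger than $1/s$. Because $s\beta>1$, the condition on $\varepsilon_n$ then holds and the third term is $o(R_n^*)$. □

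**A.8. *Proof of Theorem 5.*** In each model, $f$ generates the central σ-field, so Assumption 3 holds. We first find the solution spaces for $f^0$, whose form we denote by $\Omega_0$.

If $\mathrm dq\wedge\Omega_0=0$, then $q$ does not involve $\xi_i$ for $i>2d$. In the polynomial coordinates $(f_j^0,\xi_{2j})_{j\le d}$, it depends only on $f^0$. Having degree at most $k$, it is affine in $f^0$. Thus $\dim\mathcal V=d$.

A member of $\mathcal N_d$ equals $q\Omega_0$, where $q$ is its coefficient on $\mathrm d\xi_1\wedge\mathrm d\xi_3\wedge\cdots$ and is therefore a polynomial. Its coefficient on $\mathrm d\xi_2\wedge\mathrm d\xi_4\wedge\cdots$ is $k^dq\prod_j\xi_{2j}^{k-1}$. This has degree at most $d(k-1)$, so $q$ is constant. Thus $\dim\mathcal N_d=1$.

Uniformly over $\mathcal F_n$, we have $\Omega_f\to\Omega_0$ by (A.2). We also have $h_f\to h_{f^0}$ in $L_2(\gamma)$, because the normal location family is Lipschitz in total variation. So for large $n$, the lower bounds (10) and (11), the latter with $\nu=\Omega_f$, hold with uniform constants on the orthogonal complements of the solution spaces for $f^0$.

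Counting dimensions, the solution spaces for $f$ must be $\operatorname{span}(\Omega_f)$ and $\operatorname{span}(\mathrm df_1,\dots,\mathrm df_d)$. Their generators have uniformly bounded norms $\|\cdot\|_{(\beta)}$, so (A.13) is uniform. In Step 2 we may use the operator $T'$ and the subspace belonging to $f^0$, and likewise in Step 4, since Lemma 3 requires only the correct codimension. All constants in the proof of Theorem 4 are then uniform over $\mathcal F_n$. This proves the upper bound.

For the lower bound, let $\varepsilon=(R_n^*)^{2/\beta}$. Let $\mathcal I$ be the set of $\alpha$ supported on $\{i>2d\}$ with $|\alpha|=k$ and $(\lambda_1/\lambda)^\alpha\le1/\varepsilon$. The count in Section A.7 keeps its order when all factors exceed $2d$, so

$$|\mathcal I|\asymp\varepsilon^{-1/s}\{\log(1/\varepsilon)\}^{k-1}\asymp n(R_n^*)^2.$$

For $\sigma\in\{0,1\}^{\mathcal I}$ and $c_0\in(0,1]$, define

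$$f_1^\sigma=f_1^0+c_0R_n^*|\mathcal I|^{-1/2}\sum_{\alpha\in\mathcal I}\sigma_\alpha H_\alpha,\qquad f_j^\sigma=f_j^0\quad(j>1).$$

These vectors belong to $\mathcal F_n$. By the Varshamov–Gilbert bound, there are at least $2^{|\mathcal I|/8}$ choices of $\sigma$ at pairwise Hamming distance at least $|\mathcal I|/8$. The perturbations are uncorrelated with every $f_j^0$, so the corresponding projections are at least $cc_0R_n^*$ apart.

The Kullback–Leibler divergence between two such samples is at most $nc_0^2(R_n^*)^2/2\le Kc_0^2|\mathcal I|$. For small $c_0$, Fano's inequality [Tsybakov (2009), Chapter 2] completes the proof. □
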